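# THE ORIGIN/DESTINATION PATTERNS WITH A BOUNDED MAX-FLOW MIN-MULTICUT GAP ON UNDIRECTED MULTIMODE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the origin/destination patterns for which the maximum total flow equals the minimum multicut, up to a constant factor, on every undirected network. A class of patterns has this property if and only if a combinatorial parameter, the conflict depth, is bounded on the class. The gap can grow very slowly: when origin i ships to destination j for 1 ≤ i ≤ j ≤ n, its worst-case order is exactly 2^(log* n). We also consider undirected multimode networks with mode to mode transfers, in which each product is confined to a subset of modes and zones carry no through traffic. When different subsets serve different zones, the worst-case gap is obtained exactly by adding the single mode gaps of the subsets that contain a mode, and maximizing over the modes.

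**Key words:** multicommodity flows, multicut, demand graph, mode subsets, iterated logarithm.

## RÉSUMÉ

Une classe de graphes de demande admet un rapport borné entre multicoupe minimum et flot total maximum, sur tous les réseaux non orientés, si et seulement si sa profondeur de conflit est bornée. Pour la demande triangulaire, le pire rapport est d'ordre 2^(log* n). Une formule exacte ramène le cas multimodal non orienté, avec transferts de mode à mode, au cas unimodal, lorsque les zones sont fermées au transit et propres à chaque sous-ensemble de modes.

**Mots-clés :** multiflots, multicoupe, graphe de demande, sous-ensembles de modes, logarithme itéré.

## 1.0 Introduction

Strategic freight models serve to compare investments in a transportation system. A basic question in such a comparison is whether the volume that the system can carry is explained by a set of bottleneck facilities. Guélat, Florian and Crainic (1987) gave a detailed representation of these systems, in which each origin/destination (O/D) matrix has its own subset of modes, changes of mode require transfers, and paths do not pass through zones. We study the bottleneck question for an undirected, capacitated version of their representation.

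The measure used is the gap: the least capacity of a set of facilities that disconnects all O/D pairs, divided by the largest total flow between these pairs. The graph of O/D pairs is called the pattern. On an ordinary undirected network the gap is 1 for one pair (Ford and Fulkerson, 1956) and for two pairs (Hu, 1963). It is at most 2 when all zones trade with each other (Lovász, 1976). For k pairs its worst-case order is log k (Garg, Vazirani and Yannakakis, 1996).

One line of work obtains constant bounds by restricting the network, for instance to be planar (Tardos and Vazirani, 1993). A second asks when cuts decide the feasibility of prescribed demands (Chakrabarti, Fleischer and Weibel, 2012; Debgupta, Skutella and Warode, 2026). Neither is our subject. Closest to it is the work of Chekuri and Madan (2017), who restrict the pattern. They approximate the minimum multicut within a factor 2 when the pattern has no large induced matching. Their method does not compare the cut with a flow. To our knowledge, the patterns that have a bounded gap on all networks had not been characterized, even for a single mode.

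We give this characterization, with or without through traffic at the zones, and extend it to mode subsets. The sole obstruction in a pattern is a deep binary tree of O/D pairs, which we call a conflict tree. We also find the exact order of the gap for the triangular pattern. This pattern has no induced matching with two edges, yet its gap is unbounded.

Several tools come from learning theory. Conflict trees and the operator σ of section 4 adapt the mistake trees and the standard optimal algorithm of Littlestone (1988). The characterization is analogous to the equivalence of private and online learning (Alon et al., 2022; see also Fioravanti et al., 2024). That equivalence does not give our upper bound: the maximal independent sets of a pattern of conflict depth 1 may have arbitrarily large Littlestone dimension. The rate 2^(log* n) was found for private quasi-concave optimization by Beimel, Nissim and Stemmer (2016) and Cohen et al. (2023), and we adapt their recursions to flows. All the adaptations are proved in full.

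The paper is organized as follows. The network and the model are described first, and the results are stated. We then give an algorithm that finds small cuts, and a family of networks on which none exist. Through traffic, two extremal patterns and the mode subsets are treated last.

## 2.0 The Network Representation

A network has finitely many regular nodes, zones and modes. A *link* joins a regular node to another regular node or to a zone, and has one mode. Parallel links are allowed. A *transfer* joins two modes at a regular node. Links and transfers may be used in both directions. Each has a capacity u_e ∈ (0,∞], shared by the two directions and by all products. Our transfers are thus specified mode to mode; the finer link to link restrictions of Guélat, Florian and Crainic are not considered.

It is convenient to pass to an undirected graph G. It has a vertex (i,m) for each regular node i and mode m, and a separate end vertex for each link incident to a zone. Its edges are the links and transfers. The end vertices at zone z form its *access set* W_z. For a subset S of modes, G_S consists of all the vertices and of the edges whose modes all belong to S.

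With a single mode, any undirected graph with any family of vertex sets W_z can be represented: join z to each vertex of W_z by a link of infinite capacity. We describe single mode networks in this form.

We say that a network has *through traffic* if the zones are instead regular nodes, at which a path may start or end in any permitted mode. With one mode this is the classical multicut setting. It is a special case of the preceding representation, since a separate zone can be attached to each such node by links of infinite capacity.

## 3.0 The Capacity Model and the Main Results

A *pattern* is a simple graph H on a set of zones, with at least one edge. Its edges are the O/D pairs. A set of zones is *independent* if it contains no O/D pair. A *specification* is a family of distinct nonempty mode subsets S, each with a pattern H_S, such that the zone sets of these patterns are disjoint. Products with the same mode subset contribute to the same pattern.

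A *route* for S is a path in G_S from W_z to W_z′, where zz′ is an edge of H_S. Let Φ be the largest total flow that can be assigned to routes within the capacities. A *multicut* is a set of edges that meets every route, and Ψ is the least capacity of a multicut. Clearly Φ ≤ Ψ. By linear programming duality,

Φ = min Σ_e u_e ℓ_e,  [1]

where the minimum is over *feasible lengths*: those ℓ ≥ 0 that give every route length at least 1. We take ∞·0 = 0. Infinite capacities may be replaced by any finite value at least Ψ without changing Φ or Ψ.

The gap Γ of a specification is the supremum of Ψ/Φ over all networks with 0 < Φ < ∞. For one mode and one pattern H it is written γ(H). If only networks with through traffic are admitted, it is written γ°(H). Thus 1 ≤ γ°(H) ≤ γ(H).

We now define the parameter that governs these gaps. For a binary string ω, let ω|l be its prefix of length l.

**Definition:** A *conflict tree* of depth d in H assigns a zone z_y to each nonempty binary string y of length at most d, in such a way that

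- z_y0 and z_y1 form an O/D pair whenever y has length less than d;
- for each ω ∈ {0,1}^d, the *branch* z_ω|1, …, z_ω|d is independent.

The *conflict depth* D(H) is the largest depth of a conflict tree. A graph without edges has depth 0.

The zones of a branch are distinct. Indeed, if a zone occurred twice, the sibling of its second occurrence would be adjacent to its first occurrence, and the two would lie on a common branch. Hence D(H) is at most the size of a largest independent set.

For example, suppose that some hubs all trade with each other, while the other zones trade only with hubs, in an arbitrary way. Then D(H) = 1, because every pair contains a hub and the non-neighbours of a hub are independent. An induced matching with k edges gives D(H) ≥ k.

The *triangular pattern* T_n has zones s_1, …, s_n, t_1, …, t_n and pairs s_i t_j for i ≤ j. If n = 2^d − 1, it has a conflict tree of depth d. Start with the middle pair s_i t_i, and continue with the smaller indices below s_i and the larger indices below t_i.

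Let tow(0) = 1 and tow(j+1) = 2^tow(j). Let log* n be the least j with tow(j) ≥ n.

**Theorem 1:** For every pattern H of conflict depth D,

2^(log* D − 6) ≤ γ(H) < 2^(D+2).

**Theorem 2:** The classical gap γ° is bounded on a class of patterns if and only if the conflict depth is bounded on that class.

**Theorem 3:**

(a) 2^(log* n − 8) ≤ γ°(T_n) ≤ γ(T_n) ≤ 544·2^(log* n).

(b) A pattern H with n zones has γ(H) ≤ 4π√n. A matching with k edges has γ ≥ √k/17.

Since D(T_n) ≥ ⌊log₂(n+1)⌋, part (a) shows that the lower bound of Theorem 1 is best possible up to a constant factor.

**Theorem 4:** For every specification,

Γ = max_m Σ_{S∋m} γ(H_S).  [2]

The inequality ≤ holds even if the zone sets of the patterns overlap.

**Corollary 1:** The gap is bounded on a class of specifications if and only if two quantities are bounded on it: the conflict depths of the patterns, and the number of subsets that contain any one mode. The same is true with through traffic.

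## 4.0 A Cutting Algorithm

Sections 4 to 7 concern a single mode. Given feasible lengths ℓ, write dist for the resulting distance. All our upper bounds use the following observation.

**Lemma 1:** Suppose that, for every network and all feasible lengths, the vertices can be given random labels such that

(i) no label occurs in both W_z and W_z′ when zz′ is an O/D pair;

(ii) the ends of each edge e have different labels with probability at most αℓ_e.

Then γ(H) ≤ α.

**Proof:** The edges whose ends have different labels form a multicut. For the optimal lengths in [1], its expected capacity is at most αΦ. ∎

The *rank* r(A) of an independent set A is the largest depth of a conflict tree none of whose zones has a neighbour in A. It lies between 0 and D = D(H), and does not increase when A grows. Define

σ(A) = { z : A ∪ {z} is independent and r(A ∪ {z}) = r(A) }.

**Lemma 2:** The set σ(A) is independent and contains A. If A ⊆ A′ are independent and have the same rank, then σ(A′) ⊆ σ(A). If σ(A) also has this rank, then σ(A′) = σ(A).

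**Proof:** Clearly A ⊆ σ(A). Suppose that σ(A) contains an O/D pair zz′. Put this pair on the first level of a tree. Below z and z′ place conflict trees of depth r(A) that attain the ranks of A ∪ {z} and A ∪ {z′}. This shows r(A) ≥ r(A) + 1, which is impossible.

If z ∈ σ(A′), then A ∪ {z} is independent and

r(A) ≥ r(A ∪ {z}) ≥ r(A′ ∪ {z}) = r(A′) = r(A),

so z ∈ σ(A).

Finally, suppose r(σ(A)) = r(A) and let z ∈ σ(A). Then A′ ⊆ A′ ∪ {z} ⊆ σ(A). The middle set is therefore independent and has rank r(A′), so z ∈ σ(A′). ∎

The sequence A ⊆ σ(A) ⊆ σ(σ(A)) ⊆ … becomes constant. Call its last value λ(A). This is an independent set containing A, and λ(σ(A)) = λ(A). The algorithm is as follows.

**Algorithm C**

*Step 0 - Lengths.* Find optimal lengths in [1].

*Step 1 - Nearby zones.* Draw t uniformly from [0,1/2). For each vertex v, let A_t(v) = { z : dist(v,W_z) ≤ t }.

*Step 2 - Labels.* Give v the label λ(A_t(v)).

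*Step 3 - Cut.* Remove the edges whose ends have different labels.

The set A_t(v) is independent because 2t < 1. If v ∈ W_z, then z belongs to the label of v. Labels are independent, so condition (i) of Lemma 1 holds. For condition (ii), the essential fact is that λ changes rarely along any chain of sets, however long.

**Lemma 3:** Let A_1 ⊆ … ⊆ A_k be independent sets of rank at most r. The sequence λ(A_1), …, λ(A_k) consists of at most 2^(r+1) − 1 constant runs.

**Proof:** We use induction on r. For r = −1 the sequence is empty.

The sets of rank r form an initial segment. Divide it just before the first index i for which σ(A_i) also has rank r, if there is one. The chain now has three consecutive parts, possibly empty.

In the first part, the sets σ(A_i) have rank at most r − 1 and form a decreasing chain, by Lemma 2. They have the same labels as the A_i. The induction hypothesis, applied in reverse order, gives at most 2^r − 1 runs.

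In the second part σ(A_i) is constant, by Lemma 2. This gives at most one run.

In the third part the A_i have rank at most r − 1, which gives at most 2^r − 1 runs. ∎

**Proof of the upper bound in Theorem 1:** Let K = 2^(D+1) − 1 and consider an edge vw of length δ. If δ = 0 its ends always have the same label. Otherwise call t *bad* if it gives them different labels.

Suppose that t_1 < … < t_k are bad and belong to one progression a + δℤ. By the triangle inequality, both sets A_t(v), A_t(w) at t = t_i are contained in both sets at t = t_(i+1). At each t_i select one of the two sets, with a label different from that of the preceding selection. We obtain a chain with k runs, so k ≤ K.

Integration over a ∈ [0,δ) shows that the bad values have measure at most Kδ. The edge is therefore removed with probability at most 2Kδ, and γ(H) ≤ 2K < 2^(D+2). ∎

Ranks can be computed by a recursive search over O/D pairs, of depth at most D + 1. Only polynomially many values of t give different labelings. For fixed D, the cut can thus be found deterministically in polynomial time.

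## 5.0 Networks with a Large Gap

We begin with a problem on integers. The construction by common prefixes is due to Bun et al. (2015), and the doubling at each stage follows Cohen et al. (2023). Put

B_j = 2^(j+4),  N_0 = 2,  N_(j+1) = B_j^(N_j + 1).

A *j-list* X is a multiset of 2^j elements of {1, …, N_j}. Write [X] for the interval from min X to max X. Two j-lists are *close* if, for every integer l, their numbers of elements less than l differ by at most 1.

**Lemma 4:** For each j ≥ 0 there is a random pair (X,X′) of close j-lists such that every integer-valued function f on j-lists satisfies

Pr{ f(X) = f(X′) ∈ [X] ∩ [X′] } ≤ 1/4 − 2^(−j−2).  [3]

**Proof:** For j = 0 take X = {1} and X′ = {2}.

Given the pair for j, identify {1, …, N_(j+1)} with the strings of N_j + 1 digits in base B_j, in lexicographic order. Draw such a string ω uniformly, independently of (X,X′). Let J_l be the interval of strings that share their first l digits with ω. For a j-list X, let Y(ω,X) consist of the two endpoints of J_l for every l ∈ X, with multiplicity. This is a (j+1)-list, and [Y(ω,X)] = J_(min X). The new pair is (Y(ω,X), Y(ω,X′)).

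To check that it is close, fix a string θ. If θ ≤ ω, no right endpoint is less than θ, and the left endpoints less than θ are those with l below a threshold. If θ > ω, all left endpoints are less than θ, and the right endpoints less than θ are those with l above a threshold. The thresholds depend only on ω and θ. In both cases the two counts differ by at most 1.

Now let F be a function on (j+1)-lists. We may assume that its values are strings. Let f_ω(X) be the length of the common prefix of ω and F(Y(ω,X)). If the event in [3] occurs for F and the new pair, then f_ω(X) = f_ω(X′), and this value is at least min X and at least min X′.

For fixed X, the list Y(ω,X) depends only on the first max X digits of ω. Hence f_ω(X) > max X has probability at most 1/B_j, and likewise for X′. Outside these two events, the event in [3] occurs for f_ω. Apply the induction hypothesis for each fixed ω. The required probability is at most

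1/4 − 2^(−j−2) + 2/B_j = 1/4 − 2^(−j−3). ∎

Two binary strings are *comparable* if one is a prefix of the other.

**Lemma 5:** Let d = 3(N_j + 1). Then d ≤ tow(j+4). There is a graph with at most 2^(d²) vertices and total capacity at most 1, with a vertex set V_y for each nonempty binary string y of length at most d, such that

(a) if y and y′ are not comparable, every path from V_y to V_y′ has at least 2^j edges;

(b) every set of edges that separates V_y0 from V_y1, for all y of length less than d, has capacity at least 1/2.

**Proof:** Since N_j ≥ j + 2, we have (j+4)(N_j+1) ≤ 3N_j². It follows that 8N_(j+1)² ≤ 2^(8N_j²). As 8N_0² ≤ tow(4), we obtain d ≤ 8N_j² ≤ tow(j+4).

For ω ∈ {0,1}^d and a j-list X, define a function b = b(ω,X) on nonempty strings. Its value at ω|l is the number of elements x ∈ X with 3x ≥ l. Its value is 0 at strings that are not prefixes of ω. The vertices of the graph are the distinct functions so obtained. There are at most 2^d (2^j+1)^d ≤ 2^(d²) of them. Set

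V_y = { b : b(y) = 2^j }.

Draw ω uniformly and, independently, (X,X′) as in Lemma 4. For each outcome join b(ω,X) to b(ω,X′) by an edge whose capacity is the probability of that outcome. Discard loops.

Along an edge every value b(y) changes by at most 1. If b ∈ V_y′ and y is not comparable with y′, then b(y) = 0. This proves (a).

Remove a set of edges as in (b). Let f_ω(X) be the largest l ≤ N_j + 1 such that the component of b(ω,X) meets each of V_ω|1, …, V_ω|3l. The vertex b(ω,X) itself shows that f_ω(X) ≥ min X.

For fixed X, this vertex depends only on the first 3 max X bits of ω. Its component meets at most one of V_y0 and V_y1, for each y. The event f_ω(X) > max X therefore prescribes the next three bits, and has probability at most 1/8. The same holds for X′.

If b(ω,X) and b(ω,X′) lie in one component, then f_ω(X) = f_ω(X′). By Lemma 4, applied for each ω, this has probability at most 1/4 + 1/8 + 1/8. Edges of total capacity at least 1/2 have therefore been removed. ∎

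**Proof of the lower bound in Theorem 1:** Since γ(H) ≥ 1, we may assume that j = log* D − 5 is nonnegative. Then D > tow(j+4), so H has a conflict tree of the depth d of Lemma 5. In the graph of that lemma, let W_z be the union of the V_y with z_y = z.

If z_y and z_y′ form an O/D pair, then y and y′ are not comparable. By (a), the constant length 2^(−j) is feasible, so Φ ≤ 2^(−j). By (b), Ψ ≥ 1/2. Hence γ(H) ≥ 2^(j−1). ∎

## 6.0 Zones with Through Traffic

The preceding networks have large access sets. To treat through traffic, we replace each zone by many zones with one link each.

A conflict tree is *K-thick* if each string y carries a set Z_y of K zones in place of a single zone. Every zone of Z_y0 must be adjacent to every zone of Z_y1, and the union of the sets along each branch must be independent.

**Lemma 6:** Let j and d be as in Lemma 5, and let K = 2^(d²+d+1). If H has a K-thick conflict tree of depth d, then γ°(H) ≥ 2^(j−1).

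**Proof:** There are fewer than K pairs (y,v) with v ∈ V_y. We can therefore choose a different zone of Z_y for each such pair. Attach it to v by one link of infinite capacity, and leave the unused zones isolated.

Two chosen zones that form an O/D pair come from strings that are not comparable. Hence Φ ≤ 2^(−j). A multicut of finite capacity separates V_y0 from V_y1 for every y, so Ψ ≥ 1/2. ∎

**Lemma 7:** Fix K ≥ 1. For all d, k ≥ 0 there is an integer R(d,k) such that every graph of conflict depth at least R(d,k) has a K-thick conflict tree of depth d or an induced matching with k edges.

**Proof:** In a conflict tree, call a string y of less than full length a *fork*; it carries the pair z_y0 z_y1. A *subtree* of depth 0 is empty. A subtree of depth s consists of a fork y, a subtree of depth s − 1 among the forks that begin with y0, and another among those that begin with y1. The pairs carried by a subtree form a conflict tree of depth s.

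We use a standard pigeonhole fact. If the forks of a tree of depth at least s_1 + … + s_c are given c colours, then for some i there is a subtree of depth s_i in colour i. This is trivial if some s_i is 0. Otherwise decrease s_i by 1 for the colour i of the root, and apply induction to the two halves. Either one half already suffices, or the two subtrees of colour i can be joined at the root.

The lemma is trivial if d = 0 or k = 0. We proceed by induction on d + k, and put

s = max{ K + R(d−1,k), R(d,k−1) },  c = 16^(2^(16s)),  R(d,k) = cs.

Take conflict trees T and T′ of depths 16s and cs, with zones z_y and z′_y. They need not be disjoint. The *type* of a pair of forks y of T and y′ of T′ is the set of (a,a′) ∈ {0,1}² for which z_ya is adjacent to z′_y′a′. There are 16 types.

Colour each fork of T′ by the list of its types with all the forks of T, and replace T′ by a subtree of depth s in one colour. Each fork of T now has one type with all the forks of T′. Replace T by a subtree of depth s on which this type is constant.

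If the common type is empty, no zone of T′ is adjacent to either zone of the first pair of T. In particular, no zone of T′ belongs to that pair. Apply the case (d,k−1) to the graph induced by the zones of T′. It gives the thick tree, or an induced matching to which that pair can be added.

Otherwise let (a,a′) belong to the common type. Let Z_0 consist of the first K zones on the branch aa…a of T, and Z_1 of the first K zones on the branch a′a′…a′ of T′. Every zone of Z_0 is adjacent to every zone of Z_1. Below each of these two sets lies a conflict tree of depth at least R(d−1,k), whose zones have no neighbour in that set. Apply the case (d−1,k) to the graphs induced by these two trees. We obtain the matching, or two thick trees which may be placed below Z_0 and Z_1. ∎

**Proof of Theorem 2:** Bounded depth gives a bounded gap by Theorem 1.

Conversely, Garg, Vazirani and Yannakakis (1996) construct ordinary undirected networks with k pairs and gap Ω(log k). The ends of the pairs can be made distinct by pendant links of infinite capacity. Leaving all other zones isolated, we see that a pattern with an induced matching of k edges has γ° = Ω(log k).

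Given j and k, Lemmas 6 and 7 now show that every pattern of sufficiently large depth has γ° ≥ 2^(j−1) or γ° = Ω(log k). Since j and k are arbitrary, unbounded depth gives an unbounded gap. ∎

## 7.0 The Triangular Pattern and the Worst Patterns

Write TV for total variation distance. We use correlated sampling (Kleinberg and Tardos, 2002): finitely many distributions μ_v can be sampled jointly so that the samples for v and w differ with probability at most 2 TV(μ_v,μ_w). For bounded densities on a common bounded domain, one draws a common sequence of uniform points in a box and lets each v take the first point below the graph of its density.

A *profile* on {1, …, n} is a function p with values in [0,1] and maximum 1, all of whose sets {p ≥ t} are intervals. An *α-selection* assigns to each profile a distribution μ_p on {p > 0}, with

TV(μ_p, μ_p′) ≤ α ‖p − p′‖_∞.

The recursion in the next lemma is modelled on that of Beimel, Nissim and Stemmer (2016).

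**Lemma 8:** Let 0 < η < 1/2. An α-selection on {1, …, k} yields an α′-selection on {1, …, 2^k − 1}, where α′ = 2α/(1−2η) + 3/η.

**Proof:** Extend p by p(0) = p(2^k) = 0. Let L_s be the maximum of p on the multiples of 2^s. Then 1 = L_0 ≥ … ≥ L_k = 0. For 1 ≤ s ≤ k put

h(s) = min{ L_(s−1), 1 − L_s }.

The sets {h ≥ t} are intervals, and h(s) ≥ 1/2 at the first s with L_s ≤ 1/2. Hence (h − η)/(1/2 − η), truncated to [0,1], is a profile on {1, …, k}. It changes by at most 2δ/(1−2η) when p changes by δ in the maximum norm.

Draw s by applying the given selection to this profile. Then L_(s−1) > η and L_s < 1 − η. The interval {p > L_s} contains every maximizer of p and no multiple of 2^s. It thus lies between consecutive multiples a and a + 2^s. As p is unimodal, L_(s−1) is attained at one of

a,  a + 2^(s−1),  a + 2^s.

Select one of these three points with probability proportional to p.

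Compare two profiles at distance δ. If δ ≥ η the required bound is trivial. Otherwise couple the two draws of s so that they differ with probability at most 2αδ/(1−2η). Suppose they agree. At a maximizer of p′ we have p ≥ 1 − δ > L_s, so both profiles use the same three points. For nonzero nonnegative vectors w and w′, the normalized distributions are at TV distance at most ‖w − w′‖₁/‖w‖₁. The last step therefore adds at most 3δ/η. ∎

**Proof of Theorem 3(a):** On two points, selection in proportion to p is a 2-selection. Let n_0 = 2 and n_(j+1) = 2^(n_j) − 1, so that n_j ≥ tow(j) + 1. Apply Lemma 8 at stage j with 2η = (j+2)^(−2). The resulting constants satisfy α_0 = 2 and

α_(j+1) = 2α_j / (1 − (j+2)^(−2)) + 6(j+2)².

The product of the factors 1/(1 − (j+2)^(−2)) over j ≥ 0 is 2. Hence

α_j ≤ 2^j · 2 · ( 2 + 3 Σ_{i≥0} (i+2)² 2^(−i) ) = 136·2^j.

Extending profiles by zeros gives a selection on {1, …, n+1} with α = 136·2^(log* n).

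For 1 ≤ θ ≤ n+1, the set I_θ = {s_i : i ≥ θ} ∪ {t_i : i < θ} is independent in T_n. Every independent set lies in one of these. Given feasible lengths, put

p_v(θ) = min{ 1, 2 min_{z∉I_θ} dist(v,W_z) }.

This is the minimum of a nonincreasing and a nondecreasing function of θ. It attains 1, because the zones at distance less than 1/2 from v are independent. It is thus a profile, and it changes by at most 2ℓ_e along an edge e.

Label the vertices by correlated samples from the selection. If v ∈ W_z receives the label θ, then p_v(θ) > 0, so z ∈ I_θ. Lemma 1 gives γ(T_n) ≤ 4α, which is the upper bound.

For the lower bound we may assume that j = log* n − 7 is nonnegative. Take d and K as in Lemma 6. Since d ≥ 9,

2K(2^d − 1) ≤ 2^(2^d) ≤ tow(j+6) < n.

Divide the first 2K(2^d − 1) indices into consecutive blocks of size K. Group the origins of block 2i − 1 and the destinations of block 2i, for 1 ≤ i ≤ 2^d − 1. These groups are joined exactly as the zones of T_(2^d − 1) are. The binary search tree of section 3 thus becomes K-thick, and Lemma 6 gives γ°(T_n) ≥ 2^(j−1). ∎

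The upper bound in part (b) applies the rounding of Kindler et al. (2008); see also Naor (2024). The lower bound is a discrete isoperimetric estimate related to those of Alon and Klartag (2009).

**Proof of Theorem 3(b):** On ℝⁿ let ψ(y) = Π_i 2cos(2πy_i) for y ∈ [−1/4,1/4]ⁿ, and let ψ = 0 elsewhere. Direct integration gives ‖ψ‖₂ = 1 and ‖h·∇ψ‖₂ = 2π‖h‖₂. By the Cauchy-Schwarz inequality, the densities ψ² and ψ²(· − h) are at TV distance at most

‖ψ − ψ(· − h)‖₂ ≤ 2π‖h‖₂.

Let φ(v) have coordinates min{1, dist(v,W_z)}. Label the vertices by correlated samples from the densities ψ²(· − φ(v)). The ends of an edge receive different labels with probability at most 4π√n ℓ_e. Vertices with equal labels differ by at most 1/2 in every coordinate of φ, which gives condition (i). Lemma 1 applies.

For a matching with k edges, take the vertex set {0, …, R}^k with R = ⌈√k⌉. The access sets of pair i are the faces x_i = 0 and x_i = R. Draw x uniformly. Obtain x′ by adding an independent random sign to each coordinate and truncating to [0,R]. The pairs (x,x′) and (x′,x) have the same law. Give each edge {x,x′}, x ≠ x′, its probability as capacity. Every route has at least R edges, so Φ ≤ 1/R.

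Remove a multicut. For each component C and each i, choose y_i = x_i or y_i = R − x_i so that y_i ≤ R − 1 throughout C. Define f_C = Σ_i y_i(y_i + 1) on the whole grid. Let Δ = f_C(x′) − f_C(x), where C is the component of x. Given x, we have Δ = k + Σ_i ±(2y_i + 1) with independent signs. Therefore

EΔ = k  and  EΔ² ≤ k² + 4kR² ≤ 17k².

By symmetry, the outcomes with x and x′ in one component contribute 0 to EΔ. The Cauchy-Schwarz inequality then shows that the other outcomes have probability at least 1/17. Thus Ψ ≥ 1/17. ∎

## 8.0 The Mode Subsets

We return to several modes. The lower bound in [2] uses a product of networks, in the spirit of the directed construction of Saks, Samorodnitsky and Zosin (2004). The factors are first put in a common form.

**Lemma 9:** Let 0 < g < γ(H). For every multiple R of some positive integer, there is a bipartite graph of total capacity 1, with access sets for H, in which every route has at least R edges and every multicut has capacity at least g/R.

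**Proof:** Take a graph with finite capacities and Ψ > gΦ. Increasing the optimal lengths slightly, we obtain positive rational feasible lengths with Ψ > g Σ_e u_e ℓ_e. Let R be such that all Rℓ_e are even integers. Replace each edge e by a path of Rℓ_e edges of capacity u_e. The graph becomes bipartite, Ψ is unchanged, and the total capacity is R Σ_e u_e ℓ_e. Divide the capacities by this number. ∎

**Proof of Theorem 4:** Let ℓ be optimal in [1]. Its restriction to G_S is feasible for H_S. The routes for S can therefore be cut at a cost of at most γ(H_S) Σ_{e∈G_S} u_e ℓ_e. Take the union of these cuts. An edge involving mode m belongs to G_S only if m ∈ S. This proves the inequality ≤, without using disjointness of the zone sets.

For the converse, fix a mode m that occurs in the specification. List the subsets that contain it as S_1, …, S_q, in order of nonincreasing size. Choose 0 < g_j < γ(H_(S_j)), and take graphs G_1, …, G_q from Lemma 9 with a common value of R. We build a network on the product of their vertex sets, with three kinds of links.

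*Trunk links.* Draw an edge of each G_j independently, with probability equal to its capacity, and orient it at random as (a_j,b_j). For each outcome, create a link of mode m from (a_1, …, a_q) to (b_1, …, b_q). Its capacity is the probability of the outcome.

*Bypasses.* For each j, join any two nodes that agree in their first j coordinates by a new path, with one link of each mode of S_j. Call it a j-bypass. Its links have infinite capacity.

*Connectors.* Join each zone z of H_(S_j) to all product nodes whose j-th coordinate lies in its access set in G_j. These links have mode m and infinite capacity.

All transfers are permitted, with infinite capacity. The remaining zones are isolated.

A route for S_j can cross an i-bypass only if S_i ⊆ S_j. In that case i ≥ j, so the bypass preserves coordinate j. Every route therefore uses at least R trunk links, and Φ ≤ 1/R.

Consider a multicut of finite capacity. It consists of trunk links. Call a sequence of oriented edges (e_1, …, e_j) *open* if it can be extended to a full sequence whose trunk link is not in the multicut.

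Fix e_1, …, e_(j−1), and orient all the edges of G_j from one side of its bipartition to the other. We claim that the edges e_j for which (e_1, …, e_j) is not open form a multicut of G_j. Otherwise G_j has a route all of whose edges give open sequences. Choose an uncut trunk link extending each of them. Two consecutive edges of the route meet at a common head or at a common tail. The corresponding ends of their trunk links thus agree in the first j coordinates, and are equal or joined by a j-bypass. Adding connectors, we obtain an uncut walk that contains a route for S_j, a contradiction.

The claim also holds for the opposite orientation. Hence, given e_1, …, e_(j−1), the sequence (e_1, …, e_j) is open with probability at most 1 − g_j/R. Every initial segment of the sequence of an uncut trunk link is open. It follows that

Ψ/Φ ≥ R ( 1 − Π_j (1 − g_j/R) ).

The right side tends to Σ_j g_j as R grows. Letting each g_j tend to γ(H_(S_j)) completes the proof. ∎

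**Proof of Corollary 1:** The first statement follows from Theorems 1 and 4, since every term of [2] is at least 1. Through traffic is a special case, so the condition remains sufficient.

For necessity with through traffic, use networks whose links all have one mode m. Their pattern is the disjoint union of the H_S with m ∈ S. Its conflict depth is at least that of each H_S. It is also at least the number of these subsets, because one pair from each gives an induced matching. Theorem 2 applies. ∎

## 9.0 Conclusions

On undirected networks, bottlenecks account for the maximum total flow up to a constant factor precisely for the classes of O/D patterns of bounded conflict depth. When mode subsets serve disjoint sets of zones without through traffic, the gaps of the subsets that share a mode add exactly.

The results are worst-case statements about total flow. They do not address prescribed O/D volumes or one-way links. The lower bound 2^(log* D − 6) has the best possible order, but we do not know whether the upper bound 2^(D+2) can be replaced by a polynomial in D.
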